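# The Running Time of Omniprediction for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor issues one prediction from which every downstream agent can derive a competitive action. For a real-valued outcome and convex Lipschitz losses, polynomially many samples are known to suffice. We determine the running time. For losses that are convex and Lipschitz in both the action and the outcome, we give an algorithm that runs in time $\exp(\tilde O(\varepsilon^{-1/3}))$, improving on $\exp(\tilde O(\varepsilon^{-2/3}))$. The exponent $1/3$ is optimal for statistical query algorithms. It is optimal for all algorithms unless noisy parities on $n$ bits can be distinguished from random labels in time $2^{n^{1-\Omega(1)}}$. The lower bound holds even for convex functions of the residual against a short list of linear predictors, where any single loss can be minimized by enumeration. For additively separable losses on $d$ outcomes, the logarithm of the complexity is $\min\{(d^2/\varepsilon)^{1/3},1/\varepsilon\}$ up to logarithmic factors. For linear losses in high dimension the complexity is $d^{\tilde\Theta(1/\varepsilon)}$. Our algorithm also controls decision swap regret, in both the batch and online settings.

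## 1 Introduction

A shared prediction is attractive because the work of learning is done once. Each agent treats the prediction as true and optimizes its own loss, and the predictor never needs to know which losses are in use. For binary outcomes, serving all agents costs little more than serving one [OKK25]. For richer outcomes, two lines of work have made the cost in data small, but their running times remain exponential.

1. **Omniprediction for regression.** Gopalan et al. [GOR+24] extended omniprediction [GKR+22] to outcomes in $[0,1]$. They represent convex Lipschitz losses by $\tilde O(\varepsilon^{-2/3})$ statistics and calibrate these jointly, at a cost of $\exp(\tilde O(\varepsilon^{-2/3}))$ in time and samples. Lu, Roth, and Shi [LRS25] reduced the number of samples to $\mathrm{poly}(1/\varepsilon)$. Their algorithm keeps constraints for every member of an exponentially large cover of the losses. Their offline omniprediction theorem also asserts polynomial time, but the count in its proof omits the size of this cover. The omission does not affect their sample bounds.

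2. **Prediction for downstream regret.** For linear losses on $d$ outcomes, one can efficiently serve any explicit list of agents [NRRX23]. One can also serve all agents with a bounded number of actions, with regret polynomial in $d$ [RS24, RDK+26]. These algorithms again enumerate exponentially many agents.

We show that an exponential cost is unavoidable, and we find its exponent. In the table, $\tilde\Theta$ hides powers of $\ln(1/\varepsilon)$, and a polynomial factor in the number of benchmark policies is suppressed. Each upper bound is achieved by a statistical query (SQ) algorithm, and each lower bound holds for all SQ algorithms.

| Losses | Complexity |
|---|---|
| $\phi(a-y)$ with $\phi$ convex and Lipschitz | $\exp(\tilde\Theta(\varepsilon^{-1/3}))$ |
| Convex and Lipschitz in each of $a,y\in[0,1]$ | $\exp(\tilde\Theta(\varepsilon^{-1/3}))$ |
| Additively separable and convex, $d\le 1/\varepsilon$ | $\exp(\tilde\Theta((d^2/\varepsilon)^{1/3}))$ |
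| Linear in $y\in[0,1]^d$, $d\ge\varepsilon^{-2}$ | $d^{\tilde\Theta(1/\varepsilon)}$ |

The lower bounds come from a reduction from learning parity with noise (LPN), so they also constrain general algorithms. In particular, a polynomial-time omnipredictor for regression, with best-responding agents, would solve LPN in polynomial time.

The exponent $1/3$ arises as follows. A distribution on $[0,1]$ can store $N$ bits in its quantiles, and misreporting one bit costs some agent about $N^{-2}$. Another agent can spread its loss over the bits and count any subset of them, with a difference of one in the count worth about $N^{-3}$. Once $\varepsilon$ is below $N^{-3}$, the predictor must report the bits so accurately that counting agents expose any parity it has failed to learn.

The algorithm balances the same two quantities. It divides predictions into $\exp(\tilde O(N))$ types, within each of which every predicted loss varies by $O(N^{-2})$. On one type, an agent's response is close to a polynomial of degree $\tilde O(N^{-2}/\varepsilon)$. The two costs agree at $N=\varepsilon^{-1/3}$.

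Our results have three limits. The lower bounds are unconditional only in the SQ model. The algorithm requires convexity in the action, which [GOR+24, LRS25] do not, and its agents use a randomized approximate best response. Finally, the algorithm is not sample efficient, and we leave open whether its running time can be achieved with polynomially many samples.

### 1.1 Additional Related Work

The closest computational result is due to Gopalan, Hu, and Rothblum [GHR24]. They relate auditing for decision calibration [ZKS+21] to agnostically learning halfspaces. Hu and Vadhan [HV25] prove exponential lower bounds for multiclass calibration combined with multiaccuracy. Both results concern sufficient conditions for omniprediction, so they leave open the possibility of another method. Our lower bound applies to omniprediction itself.

Hu, Tian, and Yang [HTY26] give multiclass omnipredictors whose cost is exponential in the number of classes. Rivkin, Okoroafor, and Kim [ROK26] show that exponentially many samples are necessary when the action is itself a probability vector. Our agents have one-dimensional actions, or only two actions, so polynomially many samples suffice and the obstacle is computational.

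Several of our ingredients are standard. The SQ bound for parities is from [K98, BFJ+94], and the correlation between parity and majority was used in [KKMS08] to show hardness for halfspaces. Deducing omniprediction from unbiasedness follows [GHK+23, NRRX23, LRS25], and our batch update is that of [HKRR18]. Polynomial calibration tests appear in [GKSZ22, GHR24]. Our types are a version of the classical cover of convex functions [B76].

### 1.2 Organization

Section 2 gives the model. Section 3 proves the main step of the lower bound, for linear losses. Section 4 approximates agents' responses by piecewise polynomials. Section 5 uses these tools to prove the results in the table.

## 2 Model and Preliminaries

Features lie in a set $\mathcal X$, outcomes in $\mathcal Y=[0,1]^d$, and actions in $\mathcal A=[0,1]$. The benchmark $\mathcal C$ is a finite nonempty list of policies $c:\mathcal X\to\mathcal A$, each evaluated in unit time. Throughout, $\varepsilon$ is smaller than a suitable absolute constant.

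**Definition 1 (Loss families).** The family $\mathcal L_d$ consists of the losses $\ell:\mathcal A\times\mathcal Y\to[0,1]$ that are convex and $1$-Lipschitz in $a$ and that, for each $a$, can be written as $\sum_{g=1}^d f_g(y_g)$. Here $f_g$ is convex and $\lambda_g$-Lipschitz, and $\sum_g\lambda_g\le1$. The family $\mathcal L_{\rm res}\subset\mathcal L_1$ consists of the losses $\phi(a-y)$ with $\phi\ge0$ convex, $1$-Lipschitz, and zero at the origin.

Up to scaling, $\mathcal L_{\rm res}$ contains the absolute, squared, Huber, and pinball losses. An agent with two actions fits into $\mathcal L_d$ by taking $a$ to be the probability of its second action.

### 2.1 Omniprediction and Decision Swap Regret

A prediction is a tuple $P=(P_1,\dots,P_d)$ of finitely supported distributions on $[0,1]$. We write $\ell(a,P)$ for the expected loss under their product.

**Definition 2 (Approximate best response).** A randomized rule $k^\ell$ is an *$\varepsilon$-best response* if, for every $P$,
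$$\mathbb E_{a\sim k^\ell(P)}\,\ell(a,P)\le\min_{a'}\ell(a',P)+\varepsilon .$$

This includes exact best responses, best responses to a nearby loss, and quantal responses at low temperature.

**Definition 3 (Omnipredictor).** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. A possibly randomized predictor $P(x)$ is an *$(\mathcal L,\mathcal C,\varepsilon)$-omnipredictor* if every $\ell\in\mathcal L$ has an $\varepsilon$-best response such that, with $a\sim k^\ell(P(x))$,
$$\mathbb E[\ell(a,y)-\ell(c(x),y)]\le\varepsilon\qquad\text{for all }c\in\mathcal C .$$
It has *decision swap regret* at most $\varepsilon$ [LRS25] if the inequality still holds when $c$ is replaced by any assignment $a\mapsto c_a\in\mathcal C$.

**Remark 1.** The response must be tied to the prediction in some way. If both were arbitrary, the predictor could publish $x$ and its training set, and each agent could do its own learning.

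### 2.2 Models of Computation

A learner must succeed with probability at least $2/3$. Its running time includes the time to evaluate its predictor. An *SQ learner* submits $Q$ functions $q:\mathcal X\times\mathcal Y\to[-1,1]$ and receives each $\mathbb E_{\mathcal D}\,q$ up to an adversarial error $\tau$. Its *cost* is $Q/\tau^2$.

Let $D_0$ be the uniform distribution on pairs $(x,b)\in\{0,1\}^n\times\{0,1\}$. For $s\subseteq[n]$, let $D_s$ have $x$ uniform and $b\equiv\sum_{i\in s}x_i\pmod 2$ with probability $3/4$, independently of $x$. The *LPN problem* is to distinguish samples of $D_0$ from samples of $D_s$, for uniformly random $s$, with constant advantage. The classical algorithm of [BKW03] takes time $2^{O(n/\log n)}$.

**Lemma 1 ([K98, BFJ+94]).** *Let $\mathcal S$ be a family of subsets of $[n]$. Suppose that, for each $s\in\mathcal S$, no output is correct for both $D_0$ and $D_s$. Then an SQ algorithm that succeeds on all these distributions has cost at least $|\mathcal S|$.*

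*Proof.* The density of $D_s$ with respect to $D_0$ is $1+\frac12(-1)^{b+\sum_{i\in s}x_i}$. By Parseval's identity, a query has $|\mathbb E_{D_s}q-\mathbb E_{D_0}q|>\tau$ for at most $1/(4\tau^2)$ sets $s$. Let the oracle return $\mathbb E_{D_0}q$ whenever that answer is legal. For uniform $s\in\mathcal S$, the runs on $D_0$ and $D_s$ with the same coins differ with probability at most $Q/(4\tau^2|\mathcal S|)$. Hence $2/3\le 1/3+Q/(4\tau^2|\mathcal S|)$. ∎

## 3 A Lower Bound for Linear Losses

We begin with agents who have two actions and whose payoffs are affine in the vector $z=(x,b)$. Write $z^0(x)=(x,\frac12)$, which is the conditional mean of $z$ under $D_0$. In this section a randomized predictor $p(x)$ takes values in a box $\mathcal B\supseteq[0,1]^{n+1}$ with sides of length at most $B$. Its distance from $z^0$ is
$$\beta(p)=\max_{i}\ \mathbb E\,|p_i(x)-z^0_i(x)|,\qquad x\text{ uniform}.$$

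A *threshold agent* is an affine function $h(v)=\langle w,v\rangle-\theta$ that vanishes somewhere in $\mathcal B$, with $w\ge0$ and $\|w\|_1\le1$. It chooses $\alpha\in\{0,1\}$ and gains $\alpha h(z)$. The suboptimality of $\alpha$ at $v$ is
$$\mathrm{gap}(\alpha,v)=h(v)_+-\alpha h(v).$$
We call the agent a *coordinate agent* if $w$ is a standard basis vector, and a *central agent* if $0\le\theta\le\|w\|_1$.

**Definition 4 (Serving an agent).** The predictor $p$ *$\delta$-serves* $h$ against a set of binary policies if there is a random action $\alpha$, with $(p,\alpha)$ independent of $b$ given $x$, such that
$$\mathbb E[\mathrm{gap}(\alpha,p)\mid x]\le\delta\ \text{ for all }x,\qquad \mathbb E[(c(x)-\alpha)h(z)]\le\delta\ \text{ for each policy }c.$$

**Theorem 1.** *Let $2\le m\le n$, $\delta\le1/16$, and $m\delta\ln(B/\delta)\le10^{-5}$.*

*(a) If $p$ $\delta$-serves every coordinate agent against $\{0,1,x_1,\dots,x_n\}$ under $D_0$, then $\beta(p)\le 1/(6000m)$.*

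*(b) If $2\le|s|\le m$ and $p$ $\delta$-serves every central agent against $\{0,1\}$ under $D_s$, then $\beta(p)\ge 1/(600m)$.*

Thus a predictor that serves these agents reveals whether a parity is present. We prove the two parts in separate lemmas.

**Lemma 2.** *Under the hypothesis of (a), $\beta(p)\le16\delta\ln(B/\delta)$.*

*Proof.* Consider $h(v)=v_i-\theta$. Its optimal policy under $D_0$ is $\mathbf 1[z_i^0(x)>\theta]$, which is a constant or $x_i$. So its action satisfies both $\mathbb E\,\mathrm{gap}(\alpha,z^0)\le\delta$ and $\mathbb E\,\mathrm{gap}(\alpha,p)\le\delta$.

Fix $u>0$ and a possible value $\zeta$ of $z_i^0$. If the event $\{z_i^0=\zeta,\ p_i\ge\zeta+u\}$ can occur, then $\theta=\zeta+u/2$ defines a coordinate agent. On this event one of the two gaps is at least $u/2$, whichever action is taken. The event therefore has probability at most $4\delta/u$.

The same argument applies to downward deviations, and $z^0_i$ takes at most two values. Hence $\Pr[|p_i-z_i^0|\ge u]\le\min\{1,16\delta/u\}$. Integrating over $u\in[0,B]$ gives the claim. ∎

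For part (b), a single agent is not enough, because the predictor could concentrate its errors near that agent's threshold. We sum over all thresholds instead.

**Lemma 3.** *Suppose $|s|=m\ge2$ and $p$ $\delta$-serves every central agent against $\{0,1\}$ under $D_s$. Then*
$$\tfrac14\le144\,m\,\beta(p)+264\,m\delta(1+\ln m).$$

*Proof.* Put
$$S=\sum_{i\in s}x_i,\qquad \hat S=\sum_{i\in s}p_i+8m\left(p_{n+1}-\tfrac12\right),$$
so that $\mathbb E|\hat S-S|\le9m\beta(p)$. For $k=0,\dots,m-1$, define a central agent by
$$16m\,h_k(v)=\sum_{i\in s}v_i-k-\tfrac12+8m\left(v_{n+1}-\tfrac12\right).$$
Then $16m\,h_k(p)=\hat S-k-\frac12$. Let $\alpha_k$ be this agent's action, let $\alpha_k^*=\mathbf 1[S>k]$, and let $\mu=\sum_k\Pr[\alpha_k\ne\alpha_k^*]$.

*The actions are close to $\alpha_k^*$.* Let $\Delta_k=|S-k-\frac12|$. If $\alpha_k\ne\alpha_k^*$, then either $|\hat S-S|\ge\Delta_k/2$ or $16m\,\mathrm{gap}(\alpha_k,p)\ge\Delta_k/2$. The numbers $\Delta_k$ lie in $\{\frac12,\frac32,\dots\}$, and each value occurs at most twice. So the first alternative holds for at most $8|\hat S-S|$ indices $k$. Given $x$, the second has probability at most $32m\delta/\Delta_k$, and $\sum_k1/\Delta_k\le4(1+\ln m)$. Therefore
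$$\mu\le72m\beta(p)+128m\delta(1+\ln m).\tag{1}$$

*Such actions have regret.* Let $k_0=\lfloor m/2\rfloor$, and compare agent $k$ with the constant policy $c_k=\mathbf 1[k_0>k]$. Its regret bound reads
$$\mathbb E\left[(c_k-\alpha_k)(S-k-\tfrac12)\right]+8m\,\mathbb E\left[(c_k-\alpha_k)(b-\tfrac12)\right]\le16m\delta .\tag{2}$$
Since $\alpha_k^*$ maximizes $\alpha(S-k-\frac12)$, the first term is at least $-\mathbb E[\Delta_k\mathbf 1[c_k\ne\alpha_k^*]]$. These lower bounds are nonpositive, and their sum over all $k$ is
$$-\tfrac12\mathbb E(S-k_0)^2\ge-\tfrac{m+1}{8}\ge-\tfrac m4 .$$

For the second term, $\mathbb E[b-\frac12\mid x]=-\frac14(-1)^S$ and $\mathbb E(-1)^S=0$. So it equals $2m\,\mathbb E[\alpha_k(-1)^S]$. The identity $\sum_{j\le k}(-1)^j\binom mj=(-1)^k\binom{m-1}{k}$ gives
$$\sum_{k\text{ odd}}\mathbb E[\alpha_k^*(-1)^S]=2^{-m}\sum_{k\text{ odd}}\binom{m-1}{k}=\frac14 .$$
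Summing (2) over the at most $m/2$ odd indices yields
$$-\tfrac m4+2m\left(\tfrac14-\mu\right)\le8m^2\delta .$$
Thus $\frac14\le2\mu+8m\delta$, and (1) finishes the proof. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 2. For part (b), apply Lemma 3 with $|s|\le m$. Since $m\le1/\delta$, we have $1+\ln m\le2\ln(B/\delta)$. Hence $144m\beta(p)\ge\frac14-528\cdot10^{-5}\ge0.24$. ∎

## 4 Approximation of Responses to Non-Linear Losses

We now construct a small family of functions that approximately spans the responses of all agents. Set
$$\kappa=\min\left\{(d^2/\varepsilon)^{1/3},\,1/\varepsilon\right\},\qquad G=\lceil1/\varepsilon\rceil .$$
Let $\mathcal P\subset[0,1]^{d(G+1)}$ be the set of predictions supported on the grid $\{0,1/G,\dots,1\}$. It is a product of simplices. For $\ell\in\mathcal L_d$ and $P\in\mathcal P$,
$$\ell(a,P)=\ell(a,0)+\sum_{g,j}\big(f_g(j/G)-f_g(0)\big)P_{g,j}.$$
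This function is affine in $P$, and its linear coefficients have $\ell_1$ norm at most $G+1$.

### 4.1 Types of Predictions

**Lemma 4.** *There is an efficiently computable partition of $\mathcal P$ into $M=\exp(O(\kappa\ln(1/\varepsilon)))$ types such that $|\ell(a,P)-\ell(a,P')|\le6\kappa\varepsilon$ for all $\ell\in\mathcal L_d$, all $a$, and all $P,P'$ of the same type.*

*Proof.* If $d>1/\varepsilon$, then $\kappa\varepsilon=1$ and one type suffices. Otherwise let $r=\lceil(d\varepsilon)^{-1/3}\rceil$, so that $rd\le2\kappa$ and $r^{-2}\le\kappa\varepsilon$.

For each coordinate let $\Phi_g(u)=\mathbb E_{y\sim P_g}(y-u)_+$. Take as knots the multiples of $1/r$ and the $i/r$-quantiles of $P_g$ for $i=1,\dots,r$. The type records the knots and the values of $\Phi_g$ there, rounded down to multiples of $r^{-2}$. There are at most $((G+1)^r(r^2+1)^{2r+1})^d$ types.

The open interval between consecutive knots has length and mass at most $1/r$. So the slope of the convex function $\Phi_g$ changes by at most $1/r$ there, and its linear interpolant exceeds it by at most $r^{-2}$. Two predictions of the same type therefore satisfy $\|\Phi_g-\Phi_g'\|_\infty\le2r^{-2}$.

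Finally, $f_g(y)=f_g(0)+f_g'(0^+)y+\int(y-u)_+\,d\mu_g(u)$ for a nonnegative measure $\mu_g$ of mass at most $2\lambda_g$. The two predicted losses thus differ by at most $\sum_g3\lambda_g\cdot2r^{-2}\le6\kappa\varepsilon$. ∎

### 4.2 Polynomial Approximation of a Response

Convexity in the action lets an agent optimize with logarithmically many comparisons. Let
$$J=\lceil\log_{3/2}(1/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{2J},\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
The *trisection response* starts with the interval $[0,1]$ and repeats the following step $J$ times. Let $u<u'$ be the trisection points of the current interval. With probability $\sigma((\ell(u,P)-\ell(u',P))/\eta)$, delete the left third, and otherwise delete the right third. The action is the midpoint of the last interval.

A sequence of deletions $v\in\{0,1\}^J$ determines an action $a_v$. Let $q_v(P)$ be the probability of that sequence.

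**Lemma 5.** *The trisection response is an $\varepsilon$-best response. There are bounds $K=O(\kappa\ln^3(1/\varepsilon))$ and $H=(1/\varepsilon)^{O(K)}$, independent of $\ell$, with the following property. On each type, each $q_v$ is within $\varepsilon2^{-J}$ of a polynomial in $P$ of degree at most $K$ whose coefficients have $\ell_1$ norm at most $H$.*

*Proof.* Let $\Delta(P)=\ell(u,P)-\ell(u',P)$. By convexity, deleting the left third raises the minimum over the interval by at most $(-\Delta)_+$. Deleting the right third raises it by at most $\Delta_+$. The expected increase in one step is at most $|\Delta|\,\sigma(-|\Delta|/\eta)\le\eta$. The last interval has length at most $\varepsilon$, so the expected suboptimality is at most $J\eta+\varepsilon/2=\varepsilon$.

Each $q_v$ is a product of $J$ factors $\sigma(\pm\Delta(P)/\eta)$, whose points $u,u'$ are determined by $v$. Fix a prediction $P^0$ in the type. By Lemma 4, the affine function
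$$t(P)=\frac{\Delta(P)-\Delta(P^0)}{12\kappa\varepsilon}$$
lies in $[-1,1]$ on that type. Its coefficients have $\ell_1$ norm $O(\varepsilon^{-2})$. The factor has the form $\sigma(t_0\pm Rt)$ with $t_0$ real and $R=24\kappa J$.

The function $\sigma$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,t|\le\pi/2$. So the factor, as a function of $t$, is analytic and bounded by $1$ in the Bernstein ellipse with parameter $\rho=1+1/R$. For such a function, the Chebyshev coefficients have absolute value at most $2$, and truncation at degree $k$ has error at most $2\rho^{-k}/(\rho-1)$ on $[-1,1]$ [T13, Theorems 8.1–8.2].

Some $k=O(R\ln(1/\varepsilon))$ makes this error at most $\xi=\varepsilon/(2J2^J)$. The product of the $J$ truncations is then within $(1+\xi)^J-1\le\varepsilon2^{-J}$ of $q_v$, and has degree at most $K=Jk$. The $j$th Chebyshev polynomial has coefficient norm at most $3^j$, and this norm is submultiplicative. Substituting $t(P)$ gives the bound on $H$. ∎

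## 5 Omniprediction for Non-Linear Losses

### 5.1 The Algorithm

**Theorem 2.** *There is $W=\exp(O(\kappa\ln^3(1/\varepsilon)\ln(d/\varepsilon)))$ for which the following hold.*

*(a) An SQ learner with cost and running time $\mathrm{poly}(|\mathcal C|)\,W$ outputs a predictor with decision swap regret at most $\varepsilon$ for all of $\mathcal L_d$. It can be implemented with $W\ln(2|\mathcal C|)$ samples.*

*(b) Suppose features and outcomes arrive adversarially for $T\ge W\ln(2|\mathcal C|)$ rounds. A forecaster running in time $\mathrm{poly}(|\mathcal C|,W,T)$ has expected average decision swap regret at most $\varepsilon$ for each $\ell\in\mathcal L_d$ and each assignment of policies.*

Let $e(y)\in\mathcal P$ be the prediction that puts all its mass on $y$ rounded to the grid. Let $\bar c$ be the policy $c$ rounded to the grid. We use the tests
$$E(x,P)=\mathbf 1[P\text{ has type }\omega]\cdot\pi(P)\cdot\mathbf 1[\bar c(x)=u],$$
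where $\omega$ is a type, $\pi$ is a monomial of degree at most $K$, $c\in\mathcal C$, and $u$ is a grid point. They take values in $[0,1]$, and there are at most $|\mathcal C|\,M\,(d/\varepsilon)^{O(K)}$ of them. None depends on a loss.

**Lemma 6.** *Let $\nu=\varepsilon/(2^{J+1}(G+1)^2MH)$. Suppose a joint distribution of $(x,P,y)$ satisfies $\|\mathbb E[E(x,P)(e(y)-P)]\|_\infty\le\nu$ for every test. Then the trisection response has decision swap regret at most $7\varepsilon$ for every $\ell\in\mathcal L_d$.*

*Proof.* Let $c_v$ be the policy assigned to $a_v$. Rounding the outcome and the policies changes the regret by at most $3\varepsilon$. Let $r_{v,u}$ be the linear part of the map $P\mapsto\ell(a_v,P)-\ell(u,P)$, so that $\|r_{v,u}\|_1\le2(G+1)$. The rounded regret is
$$\sum_v\mathbb E\big[q_v(P)\big(\ell(a_v,P)-\ell(\bar c_v(x),P)\big)\big]+\sum_{v,u}\mathbb E\big[q_v(P)\,\mathbf 1[\bar c_v(x)=u]\,\langle r_{v,u},e(y)-P\rangle\big].$$
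The first sum is at most $\varepsilon$, because the response is an $\varepsilon$-best response.

In the second sum, replace $q_v$ on each type by its polynomial from Lemma 5. The inner products have absolute value at most $2$, so this costs at most $2\varepsilon$. What remains is a linear combination of test biases, bounded by $2^J(G+1)\cdot MH\cdot2(G+1)\nu=\varepsilon$. ∎

*Proof of Theorem 2.* It suffices to meet the hypothesis of Lemma 6 with $\varepsilon/7$ in place of $\varepsilon$.

(a) Start with any constant predictor. Estimate every coordinate of every test bias with tolerance $\nu/4$. If all estimates have absolute value at most $\nu/2$, stop. Otherwise take a violating test $E$ and coordinate $i$. Add $\pm\frac\nu4E(x,P(x))$ to coordinate $i$ of $P(x)$, with the sign of the estimate, and project onto $\mathcal P$.

The true bias has the same sign and has magnitude at least $\nu/4$. So the potential $\mathbb E\|e(y)-P(x)\|_2^2$, which is at most $2d$, falls by at least $\nu^2/16$. To control bit lengths, round $P(x)$ within $\mathcal P$ finely enough to change the potential by at most $\nu^2/32$. There are then at most $64d/\nu^2$ updates, and the predictor is evaluated by replaying them. By Hoeffding's inequality, a fresh sample for each round of estimates gives the stated sample bound.

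(b) We use the unbiased prediction algorithm of [NRRX23]. Given a finite family $\mathcal E$ of $[0,1]$-valued tests and a compact convex outcome set in $[0,1]^k$, it runs in time $\mathrm{poly}(k,|\mathcal E|,T)$. It keeps each coordinate of each expected cumulative bias within $O(\Lambda+\sqrt{\Lambda T})$, where $\Lambda=\ln(k|\mathcal E|T)$. Run it on $\mathcal P$ with outcomes $e(y_t)$, and apply Lemma 6 to a uniformly random round. ∎

### 5.2 A Matching Lower Bound

**Theorem 3.** *For every $d$ and $\varepsilon$ there is an $n$ such that, with $x$ uniform on $\{0,1\}^n$ and $\mathcal C=\{0,1,x_1,\dots,x_n\}$, every SQ learner of $(\mathcal L_d,\mathcal C,\varepsilon)$-omnipredictors has cost*
$$\exp\big(\Omega(\kappa/\ln(1/\varepsilon))\big).$$
*Here $n=O(d+\kappa)$, and agents with two actions suffice. If $d\ge\varepsilon^{-2}$, the cost is $d^{\Omega(1/(\varepsilon\ln(1/\varepsilon)))}$, even for losses affine in $y$.*

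*Proof.* Fix an integer $N\ge1$, let $n=dN-1$, and index the bits of $z=(x,b)$ by $(g,j)\in[d]\times[N]$. Draw independent uniform indices $I_g\in[N]$ and set
$$y_g=\frac{I_g-1+z_{g,I_g}}{N}.\tag{3}$$
A sample of $(x,y)$ can be generated from a sample of $(x,b)$. A statistical query about $(x,y)$ becomes one about $(x,b)$ by averaging over the indices.

Let $R_{g,j}(y)=(y_g-j/N)_+$. Then
$$\mathbb E[R_{g,j-1}(y)-R_{g,j}(y)\mid z]=\frac{\Pr[y_g\ge j/N\mid z]}N=\frac{N-j+z_{g,j}}{N^2}.$$
Let $\hat R_{g,j}\in[0,1]$ be the predicted value of $R_{g,j}$, and define
$$p_{g,j}=N^2(\hat R_{g,j-1}-\hat R_{g,j})-(N-j).$$
This vector lies in the box $\{v:|v_{g,j}+N-j|\le N^2\text{ for all }g,j\}$, so $B=2N^2$.

Given a threshold agent $h$ for this box, let $t=(\theta+\sum w_{g,j}(N-j))/N^2$, which lies in $[-1,1]$. Define
$$\ell(0,y)=\tfrac13\Big(1+\sum w_{g,j}R_{g,j-1}(y)\Big),\qquad \ell(1,y)=\tfrac13\Big(1+t+\sum w_{g,j}R_{g,j}(y)\Big),$$
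and interpolate linearly in $a$. Then $\ell\in\mathcal L_d$. The difference $\ell(0,\cdot)-\ell(1,\cdot)$ has conditional mean $h(z)/(3N^2)$ and predicted value $h(p)/(3N^2)$. Take $\alpha=1$ with probability $a$. An $\varepsilon$-omnipredictor then yields a predictor $p$ that $\delta$-serves every threshold agent against $\mathcal C$, with $\delta=3N^2\varepsilon$.

Let $Z=10^{-6}/(\varepsilon\ln(1/\varepsilon))$. Whenever $N^2m\le Z$, Theorem 1 shows that no predictor succeeds on both $D_0$ and a distribution $D_s$ with $2\le|s|\le m$. We apply Lemma 1 in two regimes.

- If $d\le Z/8$, take $N=\lfloor(Z/d)^{1/3}\rfloor$ and $m=n$. The cost is at least $2^n-n-1$, where $n=\Theta((d^2Z)^{1/3})$.
- If $d>Z/8$, take $N=1$ and $m=\lfloor Z/32\rfloor$. The losses are now affine in $y$. The cost is at least $\binom nm\ge(n/m)^m$. Here $n/m\ge2$, and $n/m\ge\sqrt d$ when $d\ge\varepsilon^{-2}$. ∎

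**Remark 2.** The proof uses only the numbers $\hat R_{g,j}\in[0,1]$, and never that they come from a distribution. It therefore also covers predictions of basis statistics, as in [GOR+24, LRS25], whenever agents evaluate linear combinations of these functions by the same combinations of their predicted values.

### 5.3 Losses of the Residual

We finish by showing that the lower bound already holds for ordinary regression losses.

**Theorem 4.** *There are $n=\Theta((\varepsilon\ln(1/\varepsilon))^{-1/3})$ and a list $\mathcal C$ of $O(n^2)$ affine functions on $\{0,1\}^n$ such that:*

*(a) Every SQ learner of $(\mathcal L_{\rm res},\mathcal C,\varepsilon)$-omnipredictors has cost at least $2^n-n-1$.*

*(b) Any learner of such omnipredictors with running time $\mathsf T$ yields an algorithm for LPN on $n$ bits with running time $\mathrm{poly}(\mathsf T,n)$.*

*Proof.* Use (3) with $d=1$, $N=\lfloor Z^{1/3}\rfloor$, and $n=N-1$. Let $\mathcal C$ consist of the functions $(j-1+c(x))/N$ with $j\in[N]$ and $c\in\{0,1,x_1,\dots,x_n\}$. For a distribution $P$ and $U\in[0,1)$, define
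$$p_j(P,U)=j-N\Pr_{y\sim P}\left[y\le\frac{j-1+U}{N}\right]\in[j-N,\,j].$$
With $U$ uniform and independent, an omnipredictor gives a randomized predictor $p$ in a box with $B=N$. If $P$ is the law of $y$ given $z$, then $p(P,U)=z$. If $P$ is the law of $y$ given $x$ under $D_0$, then $p(P,U)=z^0(x)$.

*From a threshold agent to a loss.* Given $h=\langle w,\cdot\rangle-\theta$, let $t=(\sum_j jw_j-\theta)/N$, which lies in $[0,\|w\|_1]$. Choose $j^*$ with $\sum_{j>j^*}w_j\le t\le\sum_{j\ge j^*}w_j$. Let $\phi(0)=0$, and let $\phi$ have right derivative
$$\phi'(r)=\sum_jw_j\,\mathbf 1\left[r\ge\frac{j^*-j}{N}\right]-t .$$
Then $\phi$ is convex, $1$-Lipschitz, and minimized at $0$, so it defines a loss in $\mathcal L_{\rm res}$.

Write $L_P(a)=\mathbb E_{y\sim P}\,\phi(a-y)$ and $V=[(j^*-1)/N,\,j^*/N]$. For $U\in[0,1)$, the right derivative satisfies
$$L_P'\left(\frac{j^*-1+U}{N}\right)=-\frac{h(p(P,U))}{N}.\tag{4}$$
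Given an action $a$, let $\bar a=(j^*-1+\bar u)/N$ be its projection onto $V$, and put $\alpha=\mathbf 1[U<\bar u]$. Since $L_P'$ is nondecreasing, integrating (4) gives, for every distribution $P$,
$$\mathbb E_U\,\mathrm{gap}(\alpha,p(P,U))=N^2\Big(L_P(\bar a)-\min_VL_P\Big)\le N^2\Big(L_P(a)-\min_{[0,1]}L_P\Big).\tag{5}$$
The inequality holds because convexity gives $L_P(\bar a)\le\max\{L_P(a),\min_VL_P\}$. Applying (5) to the prediction $P(x)$ gives the first condition of Definition 4 with $\delta=N^2\varepsilon$.

*Coordinate agents under $D_0$.* For $w=e_i$ we may take $j^*=i$, so that $\phi$ is the pinball loss at level $t$. Choose $j$ with $(j-1)/N\le t\le j/N$. A conditional $t$-quantile of $y$ is then $(j-1+\mathbf 1[z_j^0(x)>j-Nt])/N$, and this policy belongs to $\mathcal C$. So the agent's expected loss is within $\varepsilon$ of the best possible. Applying (5) to the law of $y$ given $x$ yields $\mathbb E\,\mathrm{gap}(\alpha,z^0)\le\delta$. This bounds the regret to every binary policy.

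*Central agents under $D_s$.* Fix $z$, and let $L_z$ be the expected loss given $z$. By (3),
$$\Pr[y\le j/N\mid z]\ge \frac jN,\qquad \Pr[y<(j-1)/N\mid z]\le\frac{j-1}N .$$
So the right derivative of $L_z$ at the right end of $V$ is at least $\theta/N\ge0$. Its left derivative at the left end is at most $(\theta-\|w\|_1)/N\le0$. Hence $L_z(\bar a)\le L_z(a)$. Both endpoints of $V$ are policies in $\mathcal C$, so (4) gives, for $c\in\{0,1\}$,
$$\mathbb E[(c-\alpha)h(z)]=N^2\,\mathbb E\left[L_z(\bar a)-L_z\left(\tfrac{j^*-1+c}{N}\right)\right]\le\delta .$$

Both parts of Theorem 1 now apply with $m=n$, and Lemma 1 gives (a).

For (b), convert the LPN samples using (3), run the learner, and estimate $\beta(p)$ to within $10^{-4}/n$ from $\mathrm{poly}(n)$ evaluations. Report a parity if the estimate exceeds $1/(1000n)$. A random $s$ has $|s|\ge2$ with probability $1-o(1)$, so this test has advantage at least $1/3-o(1)$. ∎

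**Corollary 1.** *Omnipredictors for $\mathcal L_1$, and hence for $\mathcal L_{\rm res}$, can be learned in time $\mathrm{poly}(|\mathcal C|)\exp(\tilde O(\varepsilon^{-1/3}))$. For either family, time $\mathrm{poly}(|\mathcal C|,1/\varepsilon)$ would solve LPN in polynomial time. Time $\mathrm{poly}(|\mathcal C|)\exp(O(\varepsilon^{-\gamma}))$ for any $0<\gamma<1/3$ would solve it in time $2^{n^{3\gamma+o(1)}}$.*

*Proof.* Apply Theorem 2 with $d=1$, and Theorem 4 with $\varepsilon=\Theta(1/(n^3\ln n))$. ∎

## References

- [B76] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.
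- [GHK+23] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GHR24] P. Gopalan, L. Hu, G. N. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [GKR+22] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GKSZ22] P. Gopalan, M. P. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
- [GOR+24] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. COLT 2024.
- [HKRR18] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- [HTY26] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
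- [HV25] L. Hu, S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. 2025.
- [K98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- [KKMS08] A. T. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
- [LRS25] J. Lu, A. Roth, M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. arXiv, February 2025.
- [NRRX23] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv, 2023.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. 2025.
- [RDK+26] J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, É. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533.
- [ROK26] J. Rivkin, P. Okoroafor, M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399.
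- [RS24] A. Roth, M. Shi. Forecasting for swap regret for all downstream agents. EC 2024.
- [T13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- [ZKS+21] S. Zhao, M. P. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. NeurIPS 2021.
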